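# IN THE LAVENANT–SANTAMBROGIO FAMILY, THE FOKKER-PLANCK FLOW MAP IS OPTIMAL ONLY FOR RADIAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lavenant and Santambrogio disproved the conjecture that the flow of the Wasserstein velocity of the Fokker-Planck equation yields the optimal transport onto the standard Gaussian $\gamma$. They take $\mu_0=(\mathrm{Id}+\nabla\varphi)^{-1}\#\gamma$ for a particular small, compactly supported $\varphi$, and show that optimality fails for some unspecified measure $\mu_t$ along the evolution. We settle the question for the whole family and for each time, in every dimension $d\ge2$. If $\varphi\in C_c^\infty(\mathbb R^d)$ satisfies $\mathrm{Id}+D^2\varphi>0$ and is not radial, then optimality fails for $\mu_0$ itself and for every $\mu_t$, for each cost $|x-y|^p$ with $1\le p<\infty$. If $\varphi$ is radial, optimality always holds. At positive times, the same alternative holds for every probability measure equal to a positive multiple of $\gamma$ outside a compact set.

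Let $d\geq2$ and let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. A probability measure $\mu_0$ determines a solution $(\mu_t)_{t\ge0}$ of the Fokker-Planck equation, which we write as

$$\frac{\partial\mu}{\partial t}+\nabla\cdot(\mu v)=0,\qquad v(t,x)=-x-\nabla\log\mu_t(x). \tag{1}$$

Measures and their densities are denoted by the same letter. Let $S_{t,\infty}$ be the map obtained by following the ODE $\dot X=v(s,X)$ from $s=t$ to $s=+\infty$. It pushes $\mu_t$ onto $\gamma$. By the semigroup property, it is the map $S_{0,\infty}$ associated with the initial datum $\mu_t$. Khrulkov and Oseledets [9] proposed the following.

**Conjecture 1.** *The map $S_{0,\infty}$ is the optimal transport map from $\mu_0$ to $\gamma$ for the quadratic cost.*

The conjecture is false in general [11]. Our purpose is to decide exactly when it holds, for the family of measures from which the counterexample of [11] is drawn and for their evolutions. Throughout the note, $\mu_0$ is a probability measure such that

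$$\mu_0=c\gamma+\nu,\qquad c>0,\quad \nu\text{ a finite signed measure supported in }\{|y|\le K\}. \tag{2}$$

**Comparison with previous counterexamples.** Kim and Milman [10] studied the inverse of $S_{0,\infty}$. They noted that it is optimal for radial data, and expected it not to be optimal in general. Tanana [16] confirmed this for an anisotropic Gaussian equilibrium, and Lavenant and Santambrogio [11] did so for equation (1). Both proofs assume that $S_{t,\infty}$ is optimal for all $t$, differentiate in $t$, and find two symmetric matrices which would have to commute. This excludes optimality on an interval of times, but not at a prescribed time. In particular, as pointed out in [11], it leaves the case of $\mu_0$ itself undecided. The relation imposed by optimality at all starting times is revisited in [6]. For atomic measures, which do not satisfy (2), see the four-point example of Pierret et al. recalled in [2, Appendix B.3.2], and the perturbative study [7].

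We assume optimality at one time only, and replace the derivative in time by an expansion at spatial infinity. A commutator in the spirit of [10, 11, 16] still appears in one step.

**A formula for $v$ and well-posedness of the flow.** We extend the scalar product bilinearly to $\mathbb C^d$. For $\kappa\in\mathbb C\setminus(-\infty,-1]$ and $z\in\mathbb C^d$, set

$$\Phi(\kappa,z)=c+(1+\kappa)^{d/2}\int\exp\Big(-\frac{z\cdot z}2+\sqrt{1+\kappa}\;z\cdot y-\frac{\kappa|y|^2}2\Big)\,\mathrm d\nu(y). \tag{3}$$

The symbols $\nabla\Phi$ and $D^2\Phi$ refer to the variable $z$. When $\kappa\ge0$, the constant $c$ is what one obtains by putting $c\gamma$ in place of $\nu$ in the second term. Thus $\Phi$ is an integral against $\mu_0$, and it is positive on $[0,\infty)\times\mathbb R^d$. With the new time $\lambda=\lambda(t)=(e^{2t}-1)^{-1/2}$, Mehler's formula reads $\mu_t(x)=\gamma(x)\Phi(\lambda^2,\lambda x)$. Since $\mathrm dt=-\mathrm d\lambda/(\lambda(1+\lambda^2))$, the ODE becomes

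$$\frac{\mathrm dX}{\mathrm d\lambda}=\frac1{1+\lambda^2}\,\frac{\nabla\Phi}{\Phi}(\lambda^2,\lambda X). \tag{4}$$

As $z\to\infty$ in $\mathbb R^d$, we have $\Phi\to c$ and $\nabla\Phi\to0$, locally uniformly in $\kappa\geq0$. The right-hand side of (4) is therefore real analytic, and bounded when $\lambda$ is bounded. Its flow $T_\lambda$ from $0$ to $\lambda$ is a real analytic diffeomorphism of $\mathbb R^d$, and

$$S_{t,\infty}=T_{\lambda(t)}^{-1}\qquad(t>0).$$

If $\mu_0$ has a smooth positive density, then $f=\mu_0/\gamma$ is bounded away from zero and has bounded derivatives. The formula $(\mu_t/\gamma)(x)=\int f(e^{-t}x+\sqrt{1-e^{-2t}}\,y)\,\mathrm d\gamma(y)$ shows that $v$ and its space derivatives are bounded up to $t=0$. In this case $S_{0,\infty}$ is also a diffeomorphism, with inverse $T_\infty=\lim_{\lambda\to\infty}T_\lambda$.

**Motivation and main results.** The map $S_{t,\infty}$ is the encoder of a diffusion model stopped at the noise level $t$, see [9]. Such a model uses one noise level, so optimality at a given time is the natural question.

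For $1\le p<\infty$, call a transport map *$p$-optimal* if the coupling it induces minimizes the integral of $|x-y|^p$ among all couplings with the same marginals. The word *radial* means invariant under all linear isometries of $\mathbb R^d$.

**Theorem 2.** *Let $d\ge2$ and let $\varphi\in C^\infty_c(\mathbb R^d)$ satisfy $\mathrm{Id}+D^2\varphi>0$ everywhere. Put*

$$u(x)=\frac{|x|^2}2+\varphi(x),\qquad\mu_0=(\nabla u)^{-1}\#\gamma .$$

*If $\varphi$ is not radial, there is no $t\ge0$ and no $p\in[1,\infty)$ for which $S_{t,\infty}$ is $p$-optimal from $\mu_t$ to $\gamma$. If $\varphi$ is radial, then $S_{t,\infty}$ is $p$-optimal for all such $t$ and $p$.*

In [11, Proposition 2], one has $d=p=2$, the function $\varphi$ is a small multiple of $x_1x_2+x_1^4$ times a cutoff, and Conjecture 1 is shown to fail for some $\mu_t$. By Theorem 2 it fails for all of them, including $\mu_0$, and neither smallness nor the special form of $\varphi$ is needed.

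The measure in Theorem 2 has the smooth positive density $\gamma(\nabla u)\det D^2u$, and satisfies (2) with $c=1$. At positive times, (2) alone is enough.

**Theorem 3.** *Let $d\geq 2$, let $\mu_0$ satisfy (2), and fix $t>0$ and $p\in[1,\infty)$. Then $S_{t,\infty}$ is $p$-optimal from $\mu_t$ to $\gamma$ if and only if $\mu_0$ is radial. If $\mu_0$ is not radial, the matrix $DS_{t,\infty}(x)$ is non-symmetric for almost every $x$.*

This covers, for instance, any compactly supported distribution mixed with an arbitrarily small positive proportion of $\gamma$.

The proof has three parts. We first show that $T_\lambda(x)=x+V(x)+o(1/|x|)$ at infinity, for an explicit field $V$ which does not depend on $\lambda$. We then show that optimality forces $V(x)$ to be parallel to $x$. Finally we prove that this happens only for radial $\mu_0$, by following the complex zeros of its Laplace transform.

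**Notations and some classical results.** We write $[A,B]=AB-BA$ and $x\otimes y=xy^{\top}$. The constant $C$ may change from line to line.

We use three facts on optimal transport, for which see [1, Chapter 6], [3] and [15]. First, a diffeomorphism is $p$-optimal if and only if its inverse is. Second, between absolutely continuous measures with finite second moments, the $2$-optimal map is unique, and it is characterized as the transport map which is the gradient of a convex function. Third, the support of an optimal coupling with finite continuous cost is cyclically monotone for that cost. The last fact has the following standard consequence.

**Lemma 4.** *Let $T$ be a continuous $p$-optimal map with source $\gamma$ and finite cost. Then $|T(x)-x|^{p-2}(T(x)-x)$ has zero circulation along every smooth loop in $\{x:T(x)\ne x\}$.*

*Proof.* The support of the coupling is the whole graph of $T$. For consecutive points $x_0,\dots,x_n=x_0$ on the loop, we thus have $\sum_i\big(|x_{i+1}-T(x_i)|^p-|x_i-T(x_i)|^p\big)\ge0$. Refining the subdivision shows that the circulation is nonpositive. The same holds for the reversed loop. □

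The next lemma is a classical uniqueness statement of Carlson–Watson type, see [17, Chapter 5].

**Lemma 5.** *Let $h$ be holomorphic near $\{\operatorname{Re}w\ge0\}$, with $|h(w)|\le Ce^{C|w|}$ there. Suppose that $h$ is bounded on $i\mathbb R$ and that, for every $n$, $h(w)=O(e^{-nw})$ as $w\to+\infty$ along the real axis. Then $h\equiv0$.*

*Proof.* By the Phragmén–Lindelöf principle in each of the two quadrants, $e^{nw}h(w)$ is bounded in the half-plane. It is then bounded by $\sup_{i\mathbb R}|h|$. Let $n\to\infty$. □

An *analytic curve* is a closed analytic subset of pure dimension one in a complex manifold. An irreducible one has a normalization, which is a connected Riemann surface [4]. Consequently, a nonconstant holomorphic function $P$ on it has open image. Removing a discrete set, made of the singular points and the critical points of $P$, leaves a connected surface on which $P$ is a local coordinate. We also need the following form of a classical subharmonicity principle. For subharmonic functions we refer to [14].

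**Lemma 6.** *Let $X$ be an irreducible analytic curve, $P:X\to\Omega$ a nonconstant holomorphic map into a plane domain, and $q:X\to\mathbb R$ locally the real part of a holomorphic function. Assume that $P$ is proper on $\{q\ge-M\}$ for every $M$. Then*

$$q^*(\zeta)=\max\{q(x):P(x)=\zeta\},\qquad\max\emptyset=-\infty,$$

*is subharmonic in $\Omega$ and not identically $-\infty$. In particular, $P(X)$ contains almost every point of $\Omega$.*

*Proof.* By properness, the maximum is attained on nonempty fibers and $q^*$ is upper semicontinuous. Suppose $q^*(\zeta_0)=q(x_0)$ with $P(x_0)=\zeta_0$. In a suitable coordinate $w$ on the normalization, centered above $x_0$, we have $P=\zeta_0+w^k$. For small $s$, the mean of $q^*$ on $\{|\zeta-\zeta_0|=s^k\}$ is at least the mean of $q$ on $\{|w|=s\}$, which equals $q(x_0)$. Hence $q^*$ is subharmonic. Being finite somewhere, it is finite almost everywhere. □

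**The flow far from the origin.** Define

$$F(z)=\Phi(0,z)=e^{-z\cdot z/2}\int e^{z\cdot y}\,\mathrm d\mu_0(y),\qquad V(x)=\int_0^\infty\frac{\nabla F}F(rx)\,\mathrm dr. \tag{5}$$

On $\mathbb R^d\setminus\{0\}$ the field $V$ is smooth and homogeneous of degree $-1$. Since $F(0)=1$ and $F\to c$ at infinity,

$$DV(x)\text{ is symmetric},\qquad DV(x)\,x=-V(x),\qquad x\cdot V(x)=\log c. \tag{6}$$

For $R$ large, the substitution $X=R\xi$, $r=\lambda R$, $\eta=R^{-2}$ turns (4) into

$$\frac{\mathrm d\xi}{\mathrm dr}=\frac\eta{1+\eta r^2}\,\frac{\nabla\Phi}\Phi(\eta r^2,r\xi). \tag{7}$$

We study this equation for complex $\xi$ and $\eta$. Let $N_\delta$ be the open $\delta$-neighborhood in $\mathbb C^d$ of the real unit sphere, and let $\Sigma=\{\eta:0<|\eta|<\eta_0,\ |\arg\eta|<3\pi/4\}$. We take $\delta$ so small that $|\xi|\le2$ and $|\xi\cdot\xi-1|\le1/10$ on $N_{3\delta}$.

**Lemma 7.** *For suitable $\delta,\eta_0>0$ the following holds.*

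(i) *For $r\ge0$, $\eta\in\Sigma\cup\{0\}$ and $\xi\in N_{3\delta}$, we have at the point $(\eta r^2,r\xi)$*

$$|\Phi|\ge1/C,\qquad|\Phi-c|+|\nabla\Phi|+|D^2\Phi|\le Ce^{-r^2/3}. \tag{8}$$

(ii) *For $a\in[0,\infty)$ and $b\in[0,\infty]$, the flow $\Xi^\eta_{a,b}(\xi)$ of (7) from $r=a$ to $r=b$ is defined and holomorphic for $(\eta,\xi)\in\Sigma\times N_{2\delta}$. Its trajectories have speed at most $C|\eta|e^{-r^2/3}$ and length less than $\delta$.*

(iii) *Fix $\lambda\in(0,\infty]$ and let $\eta=R^{-2}$. As $R\to\infty$, the maps $R^2(\Xi^\eta_{0,\lambda R}-\mathrm{Id})$ converge to $V$ locally uniformly on $N_{2\delta}$, together with their derivatives.*

*Proof.* We have $|1+\eta r^2|\ge1/\sqrt2$ and $|\sqrt{1+\eta r^2}|\le1+\sqrt{\eta_0}\,r$. For small $\eta_0$, the real part of the exponent in (3) is thus at most

$$-\tfrac9{20}r^2+2Kr(1+\sqrt{\eta_0}\,r)+\tfrac12\eta_0K^2r^2\le-\tfrac25r^2+2Kr.$$

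This gives the upper bounds in (8), and $|\Phi|\ge c/2$ for $r$ larger than some $r_1$. For $r\le r_1$, the lower bound follows from the positivity of $F$ on $\mathbb R^d$, after decreasing $\delta$ and $\eta_0$.

By (i), the right-hand side of (7) is holomorphic in $(\eta,\xi)\in\Sigma\times N_{3\delta}$ and bounded by $C|\eta|e^{-r^2/3}$. Decreasing $\eta_0$ again gives (ii), the case $b=\infty$ being a uniform limit. The maps in (iii) are uniformly bounded, and they converge pointwise to $V$ by dominated convergence in the integral form of (7). Montel's theorem concludes the proof. □

For real $\xi\in N_{2\delta}$ and $\eta=R^{-2}$, we have $T_\lambda(R\xi)=R\,\Xi^\eta_{0,\lambda R}(\xi)$. Hence, locally uniformly,

$$R\,\big(T_\lambda(R\xi)-R\xi\big)\longrightarrow V(\xi)\qquad(R\to\infty). \tag{9}$$

This includes $\lambda=\infty$ when $\mu_0$ has a smooth positive density.

**A necessary condition for optimality at one time.** The condition is

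$$V(x)\text{ is parallel to }x\text{ for every }x\in\mathbb R^d\setminus\{0\}. \tag{10}$$

**Proposition 8.** *Each of the following assumptions implies (10).*

(a) *The measure $\mu_0$ is as in Theorem 2, and $T_\infty$ is $2$-optimal.*

(b) *The map $T_\lambda$ is $p$-optimal for some $p\ne2$ and some $\lambda\in(0,\infty]$, where $\lambda=\infty$ is allowed if $\mu_0$ has a smooth positive density.*

(c) *For some $\lambda\in(0,\infty)$, the matrix $DT_\lambda$ is symmetric on a set of positive measure.*

*Proof in case (a).* By uniqueness of the optimal map, $T_\infty=(\nabla u)^{-1}$. This is the identity outside a compact set, so $V=0$ by (9). □

*Proof in case (b).* By Lemma 4, (9) and homogeneity, the field $|V|^{p-2}V$ is curl-free on $\{V\ne0\}$. Since $DV$ is symmetric and $p\ne2$, we get $V\otimes\nabla|V|=\nabla|V|\otimes V$ there. Applying both matrices to $x$ gives

$$-|V|\,V=(\log c)\,\nabla|V|\qquad\text{on }\{V\neq0\}.$$

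If $c=1$, it follows that $V=0$. If $c\ne1$, then $V$ never vanishes, by (6). At a point $x$ maximizing $|V|$ on the unit sphere, $\nabla|V|$ is parallel to $x$. So is $V$, and therefore $|V(x)|=|\log c|$. Thus $|V|\le|\log c|=|x\cdot V|$ on the whole sphere, which gives (10). □

*Proof in case (c).* By analyticity, $DT_\lambda$ is symmetric everywhere. We fix $\lambda=\lambda(t)$ and write $a=\lambda R$. Except when $\eta$ ranges over $\Sigma$, we take $\eta=R^{-2}$ and omit it from $\Xi$. The matrix $D\Xi_{0,a}$ is symmetric at real points, hence on all of $N_{2\delta}$. Constants do not depend on $R$, which is large.

*Step 1: the matrix $D\Xi_{0,\infty}$ is symmetric too.* Fix $\xi\in N_{2\delta}$, and let $\omega(\eta)$ be an entry of the antisymmetric part of $D\Xi^\eta_{0,\infty}(\xi)$. By Lemma 7(ii) and Cauchy's estimates, $\omega$ is bounded and holomorphic on $\Sigma$. For $\eta>0$ we also have $|\Xi_{0,\infty}-\Xi_{0,a}|\le Ce^{-a^2/3}$ on $N_{2\delta}$, so that

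$$|\omega(\eta)|\le Ce^{-\lambda^2/(3\eta)}.$$

For $M$ large, Lemma 5 applies to $h(w)=\omega\big((w+M)^{-3/2}\big)$. Hence $\omega\equiv0$.

*Step 2: an approximate commutation relation.* For $\xi\in N_\delta$, put $\zeta=\Xi_{a,0}(\xi)$ and write $D\Xi_{0,a}(\zeta)=\mathrm{Id}+\eta B_R(\xi)$. The matrix $B_R$ is symmetric, and $B_R\to DV$ uniformly on $N_\delta$ by Lemma 7. Define

$$\chi(\xi)=\frac1c\int_a^\infty\frac{\Phi(\eta r^2,r\xi)-c}{r(1+\eta r^2)}\,\mathrm dr .$$

In the integral form of (7) on $[a,\infty)$, replace the denominator $\Phi$ by $c$, and then the trajectory by its initial point. By (8), each replacement costs $O(\eta e^{-2a^2/3})$. Thus $\Xi_{a,\infty}=\mathrm{Id}+\eta\nabla\chi+O(\eta e^{-2a^2/3})$ on $N_{2\delta}$. Cauchy's estimates and the chain rule give

$$D\Xi_{0,\infty}(\zeta)=\big(\mathrm{Id}+\eta D^2\chi(\xi)+O(\eta e^{-2a^2/3})\big)\big(\mathrm{Id}+\eta B_R(\xi)\big).$$

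The left-hand side is symmetric by Step 1, so

$$[D^2\chi,B_R]=O\big(a^2e^{-2a^2/3}\big)\qquad\text{on }N_\delta. \tag{11}$$

*Step 3: if (10) fails, then $\chi$ is abnormally small.* Write $\chi=e^{-a^2\xi\cdot\xi/2}g$. Let $Q(r)$ be the exponent in (3) at the point $(\eta r^2,r\xi)$. For $\xi\in N_\delta$, $|y|\le K$ and $r\ge a$,

$$\operatorname{Re}Q'(r)\le-\tfrac9{10}r+4K(1+r/R)\le-\tfrac r2,\qquad\operatorname{Re}\big(Q(a)+\tfrac12a^2\xi\cdot\xi\big)\le Ca.$$

Integrating, we obtain the rough bound $|g|\le e^{Ca}$ on $N_\delta$. Moreover,

$$e^{a^2\xi\cdot\xi/2}D^2\chi=a^4g\;\xi\otimes\xi-a^2\big(g\,\mathrm{Id}+\xi\otimes\nabla g+\nabla g\otimes\xi\big)+D^2g. \tag{12}$$

Suppose that $V(\theta)$ is not parallel to some real unit vector $\theta$. By (6),

$$[\theta\otimes\theta,DV(\theta)]=V(\theta)\otimes\theta-\theta\otimes V(\theta)\ne0 .$$

For large $R$, the norm of $[\xi\otimes\xi,B_R(\xi)]$ is therefore bounded below on a fixed complex ball $B(\theta,3s_0)\subset N_\delta$. We insert (12) into (11). Since $\frac23-\frac{11}{20}>\frac1{10}$, we find on this ball

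$$|g|\le C\big(a^{-2}|\nabla g|+a^{-4}|D^2g|+e^{-a^2/10}\big).$$

Let $M(s)=\sup_{B(\theta,s)}|g|$. Cauchy's estimates at distance $L/a^2$, with $L$ a large fixed constant, yield

$$M(s)\le\tfrac12M(s+L/a^2)+Ce^{-a^2/10}\qquad\text{whenever }s+L/a^2\le3s_0 .$$

We iterate this $\lfloor s_0a^2/L\rfloor$ times from $s=2s_0$ and use the rough bound. We get $M(2s_0)\le e^{-2ka^2}$ for some $k>0$ and all large $a$. Hence the first and second derivatives of $\chi$ are $O(e^{-a^2|\xi|^2/2-ka^2})$ at real points $\xi\in B(\theta,s_0)$.

*Step 4: conclusion.* The function $f_s=\mu_s/\gamma$ solves $\partial_sf=\Delta f-x\cdot\nabla f$. For real $\xi\in N_\delta$, the change of variable $r=R\lambda(s)$ gives $c\chi(\xi)=\int_0^t(f_s(R\xi)-c)\,\mathrm ds$. By (8) we may differentiate under the integral, and $f_s(R\xi)\to c$ as $s\to0$. Therefore

$$c\,(\eta\Delta\chi-\xi\cdot\nabla\chi)=f_t(R\xi)-c=\Phi(\lambda^2,a\xi)-c.$$

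By Step 3 and (3), for real $\xi\in B(\theta,s_0)$,

$$\int e^{a\sqrt{1+\lambda^2}\,\xi\cdot y}\,e^{-\lambda^2|y|^2/2}\,\mathrm d\nu(y)=O(e^{-ka^2})\qquad(a\to+\infty).$$

By Lemma 5 in the variable $a$, the left-hand side vanishes identically. The Laplace transform of $e^{-\lambda^2|y|^2/2}\nu$ then vanishes on an open set, so $\nu=0$. This gives $V=0$, contrary to the choice of $\theta$. □

**From the necessary condition to radial symmetry.** Condition (10) is only a condition on the sphere, one dimension less than the unknown $\mu_0$. Nevertheless, the compact support of $\nu$ makes it rigid.

**Proposition 9.** *If $\mu_0$ satisfies (2) and (10), then it is radial.*

We will continue a vanishing integral into the complex domain, where it turns into linear relations between branches of an implicit function. For algebraic functions, this idea is used in the polynomial moment problem [12, 13]. Here there may be infinitely many branches, and they may escape to infinity. Step 2 below deals with this. It is a version, for several branches at once, of the continuation property of implicit functions which goes back to Julia [8].

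*Proof.* Fix orthonormal vectors $e_1,e_2\in\mathbb R^d$. For $\alpha$ in the cylinder $\mathcal C=\mathbb C/2\pi\mathbb Z$, let $\theta(\alpha)=\cos\alpha\,e_1+\sin\alpha\,e_2$. Then $\theta\cdot\theta=1$ and $|\theta|\le e^{|\operatorname{Im}\alpha|}$. By (5) and uniqueness of the Laplace transform, it suffices to prove that

$$F(r\theta(\alpha))=c+e^{-r^2/2}E(r\theta(\alpha)),\qquad E(z)=\int e^{z\cdot y}\,\mathrm d\nu(y), \tag{13}$$

does not depend on $\alpha$. The function $G(\rho,\alpha)=F(e^\rho\theta(\alpha))$ is holomorphic on $\mathbb C\times\mathcal C$, and positive when $\rho$ and $\alpha$ are real. Let $Z$ be its zero set. As $F(0)=1$, there is $C_0$ such that

$$\operatorname{Re}\rho+|\operatorname{Im}\alpha|\ge-C_0\qquad\text{on }Z. \tag{14}$$

In the strip $|\operatorname{Im}\rho|\le\pi/8$, and locally uniformly in $\alpha$,

$$G=1+O(e^{\operatorname{Re}\rho})\ \text{ as }\operatorname{Re}\rho\to-\infty,\qquad G=c+O(e^{-\operatorname{Re}\rho})\ \text{ as }\operatorname{Re}\rho\to+\infty. \tag{15}$$

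Steps 1 to 5 show that $G$ has no zero in $\mathbb R\times\mathcal C$.

*Step 1: a potential.* Set

$$U(\alpha)=\frac1\pi\int_{\mathbb R}\log\left|\frac{G(\rho,\alpha)}{G(\rho,0)}\right|\mathrm d\rho .$$

For $|\operatorname{Im}\alpha|$ small, the same integral without the modulus is holomorphic. It vanishes at $0$, and its derivative at real $\alpha$ is $V(\theta(\alpha))\cdot\theta'(\alpha)/\pi$, which is zero by (10). Thus $U=0$ for $|\operatorname{Im}\alpha|$ small.

Call a disc $D\subset\mathcal C$ of radius less than $1$ *small* if, for some $\varepsilon\in(0,\pi/8)$, the function $G$ has no zero in $\{|\operatorname{Im}\rho|=\varepsilon\}\times D$. By (15), every point is the center of a small disc, and $\varepsilon$ can be taken arbitrarily small. Given $D$ and $\varepsilon$, the zeros of $G(\cdot,\alpha)$ with $|\operatorname{Im}\rho|<\varepsilon$ are called *near*. For $\alpha\in D$ they lie in a fixed rectangle $\{|\operatorname{Re}\rho|<\ell,\ |\operatorname{Im}\rho|<\varepsilon\}$, and their number is constant. Here, and in the next formula, zeros are counted with their order. We claim that

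$$h_D(\alpha):=U(\alpha)-\sum_{\rho\text{ near}}|\operatorname{Im}\rho|\quad\text{is harmonic in }D. \tag{16}$$

By (15), the part $|\rho|>\ell$ of the integral is harmonic in $\alpha$. On the rectangle, $G$ is the product of the monic polynomial whose roots are the near zeros and a holomorphic function without zeros. The latter also contributes a harmonic term. Finally,

$$\zeta\mapsto\frac1\pi\int_{-\ell}^{\ell}\log|s-\zeta|\,\mathrm ds-|\operatorname{Im}\zeta|$$

is harmonic in the rectangle, because the Laplacian of each of the two terms is twice the length measure on the real segment. It is thus the real part of a holomorphic function, whose sum over the near zeros is holomorphic in $\alpha$ by the residue theorem. This proves (16). In particular $U$ is continuous, and it is harmonic near any $\alpha$ for which $G(\cdot,\alpha)$ has no real zero.

*Step 2: simultaneous continuation of zeros.* A *branch* is a germ of a holomorphic function $\rho(\alpha)$ with $G(\rho(\alpha),\alpha)\equiv0$. Its *multiplicity* is the least $m$ such that $\partial_\rho^mG(\rho(\alpha),\alpha)\not\equiv0$. Analytic continuation preserves multiplicity.

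Let $\rho_1,\dots,\rho_n$ be branches at a point $\alpha_1$ of a small disc $D$. We claim that *for almost every $\alpha_2\in D$, they can all be continued along one common path in $D$ from $\alpha_1$ to $\alpha_2$.*

The analytic set

$$\{(\alpha,r_1,\dots,r_n)\in D\times\mathbb C^n:\ F(r_j\theta(\alpha))=0\text{ for all }j\}$$

has discrete fibers over $D$. Its irreducible component $X$ containing the graph of $(e^{\rho_1},\dots,e^{\rho_n})$ is therefore a curve. As $F(0)=1$, the $|r_j|$ are bounded away from zero on $X$. So Lemma 6 applies with $P=\alpha$ and $q=-\sum_j\log|r_j|$, and the projection of $X$ covers almost all of $D$. This remains true after removing the singular and critical points. What is left of $X$ is connected and has $\alpha$ as a local coordinate. A path in it provides the continuation of the $r_j$, and hence of their logarithms.

*Step 3: representations of $U$.* Call $\alpha$ *generic* if $G(\cdot,\alpha)$ has no real zero, and each of its zeros is the value of exactly one branch at $\alpha$, with multiplicity equal to the order of the zero. Almost every $\alpha$ is generic. Indeed, $G(\cdot,\alpha)$ never vanishes identically, so $Z$ is locally the graph of a branch outside a discrete set. Also, a branch which is real on a set of positive measure is a real constant, and this is excluded by the positivity of $G$ at real points.

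A *representation* at a generic point is an identity

$$U=\sum_jk_j\,|\operatorname{Im}\rho_j|,\qquad0\le k_j\le2m_j, \tag{17}$$

valid near that point, where the $\rho_j$ are finitely many distinct branches with multiplicities $m_j$. We call $k_j$ the weight of $\rho_j$. We claim the following.

*If there is a representation at a point $\alpha_1$ of a small disc $D$, then there is one at almost every $\alpha_2\in D$. Any branch of the first representation which extends holomorphically to $D$, with nowhere vanishing imaginary part, has the same weight in the second.*

By adding terms of weight zero, we may assume that (17) contains all the near branches at $\alpha_1$. Call the others far, and let $s_j$ be the sign of $\operatorname{Im}\rho_j(\alpha_1)$. Around $\alpha_1$,

$$h_D=\sum_{\rm near}(k_j-m_j)\,s_j\operatorname{Im}\rho_j+\sum_{\rm far}k_j\,s_j\operatorname{Im}\rho_j .$$

Use Step 2 to continue all these branches to a generic point $\alpha_2$, and let $s_j'$ be the new signs. The identity persists, since both sides are harmonic. The branches remain distinct, and they do not cross the lines $|\operatorname{Im}\rho|=\varepsilon$. Hence $s_j'=s_j$ for the far branches. The near branches still account for all the near zeros, because their total multiplicity is unchanged. By (16), around $\alpha_2$,

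$$U=\sum_{\rm near}\big(m_j+s_js_j'(k_j-m_j)\big)|\operatorname{Im}\rho_j|+\sum_{\rm far}k_j|\operatorname{Im}\rho_j| .$$

The new weight is $k_j$ if the sign is unchanged, and $2m_j-k_j$ otherwise. This proves the claim.

*Step 4: returning to real angles.* Let $\sigma$ be a branch at $\alpha_1$ with $\operatorname{Im}\sigma(\alpha_1)\ne0$. We claim that *$\sigma$ can be continued to a real value of $\alpha$ along a path on which $\operatorname{Im}\sigma$ never vanishes.*

This is clear if $\sigma$ is constant. Otherwise assume $\operatorname{Im}\sigma(\alpha_1)>0$, the other case being symmetric. Let $Y$ be the irreducible component of $Z\cap\{\operatorname{Im}\rho>0\}$ which contains the graph of $\sigma$.

Suppose that $\alpha$ is never real on $Y$. Then Lemma 6 applies with $P=\rho$ and $q=-|\operatorname{Im}\alpha|$. Properness holds because $\alpha$ is taken modulo $2\pi$. We obtain a subharmonic function $q^*\not\equiv-\infty$ in the upper half-plane, and (14) gives

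$$q^*(\rho)\le\min(0,\operatorname{Re}\rho+C_0).$$

Being bounded above, $q^*$ is at most the Poisson integral of $s\mapsto\max(-M,\min(0,s+C_0))$, for every $M>0$. These integrals tend to $-\infty$ as $M\to\infty$, since $\int_{-\infty}^0|s|(1+s^2)^{-1}\mathrm ds=\infty$. This is a contradiction.

The projection of $Y$ to $\mathcal C$ is open, so it contains a real interval. We can thus choose a point of $Y$ with real $\alpha$ which is neither singular nor critical for this projection. Joining it to the graph of $\sigma$ through such points proves the claim.

*Step 5: there is no zero with $\rho$ real.* Assume the contrary. By (15), there is such a zero $(\rho_0,\alpha_0)$ for which $\tau=|\operatorname{Im}\alpha_0|$ is minimal, and $\tau>0$. On $\{|\operatorname{Im}\alpha|<\tau\}$ the function $U$ is harmonic, hence zero by Step 1.

Take a small disc $D$ centered at $\alpha_0$, with $\varepsilon$ so small that all near zeros at $\alpha_0$ are real. Then $U\not\equiv0$ on $D$. Otherwise $\sum_{\rm near}|\operatorname{Im}\rho|=-h_D$ would be a nonnegative harmonic function vanishing at $\alpha_0$. It would vanish identically, giving a real zero for every $\alpha\in D$, against the minimality of $\tau$.

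At generic points of $D$ with $|\operatorname{Im}\alpha|<\tau$, the empty sum is a representation. By Step 3, there is also a representation at some $\alpha_1\in D$ where $U(\alpha_1)\ne0$. It contains a branch $\sigma$ of weight $k>0$.

Continue $\sigma$ along the path given by Step 4. Cover this path by a finite chain of overlapping small discs, on each of which the continuation of $\sigma$ is holomorphic with nowhere vanishing imaginary part. Apply Step 3 in each disc in turn, choosing the new point in the next disc. In the last disc, choose it with $|\operatorname{Im}\alpha|<\tau$. The weight of $\sigma$ never changes, and all weights are nonnegative. At the final point we obtain

$$0=U\ge k\,|\operatorname{Im}\sigma|>0,$$

which is absurd.

*Step 6: conclusion.* Fix $r>0$. By Step 5, the real periodic function $H(\alpha)=\log\big(F(r\theta(\alpha))/c\big)$ extends to an entire function. By (13), $\operatorname{Re}H\le C_re^{|\operatorname{Im}\alpha|}$. Let $H_n$ be the Fourier coefficients of $H$. On the circle $\operatorname{Im}\alpha=s$, the function $\operatorname{Re}H$ has mean $H_0$, so its $L^1$ norm is $O(e^{|s|})$. Its $n$-th Fourier coefficient is $H_n\cosh(ns)$. Letting $s\to\infty$ gives $H_n=0$ for $|n|\ge2$.

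On the other hand, uniformly in real $\alpha$,

$$H(\alpha)=c^{-1}e^{-r^2/2}E(r\theta(\alpha))+O(e^{-r^2+2Kr})\qquad(r\to+\infty).$$

For $|n|\ge2$ it follows that

$$\int_0^{2\pi}E(r\theta(\alpha))\,e^{-in\alpha}\,\mathrm d\alpha=O(e^{-r^2/2+2Kr}).$$

The left-hand side is an entire function of $r$, of exponential type and bounded on $i\mathbb R$. It vanishes by Lemma 5. So for every $r>0$, the function $\alpha\mapsto F(r\theta(\alpha))$ is a real trigonometric polynomial of degree at most one. By Step 5 it has no complex zero, and it is therefore constant. □

**Proof of Theorems 2 and 3.** Suppose first that $\mu_0$ is radial, a case already noted in [10] for $p=2$. The flow of (4) commutes with linear isometries. It therefore fixes the origin and maps each ray increasingly onto itself, so that $T_\lambda(x)=\psi(|x|)\,x/|x|$ with $\psi$ increasing. For any coupling $\Pi$ of $\gamma$ and $\mu_t$,

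$$\int|x-y|^p\,\mathrm d\Pi\ge\int\big||x|-|y|\big|^p\,\mathrm d\Pi\ge\int\big||x|-\psi(|x|)\big|^p\,\mathrm d\gamma=\int|x-T_\lambda(x)|^p\,\mathrm d\gamma .$$

The second inequality is the optimality of monotone maps on the line [15, Chapter 2]. Thus $T_\lambda$ and its inverse $S_{t,\infty}$ are $p$-optimal.

Suppose now that $\mu_0$ is not radial. By Proposition 9, condition (10) fails, so none of the assumptions of Proposition 8 holds. The failure of (c) shows that, for $t>0$, the matrix $DS_{t,\infty}$ is non-symmetric almost everywhere. In particular $S_{t,\infty}$ is not $2$-optimal. The failure of (b) excludes every $p\ne2$. This proves Theorem 3.

In the setting of Theorem 2, cases (a) and (b) also cover $t=0$. It remains to see that $\mu_0$ is radial if and only if $\varphi$ is. One direction is clear. Conversely, if $\mu_0$ is radial, then $\nabla u$ commutes with each linear isometry $O$, by uniqueness of the optimal map. Thus $\varphi\circ O-\varphi$ is constant, and it vanishes because it has compact support. □

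**Concluding remarks.** In the setting of Theorem 2, the proof identifies the discrepancy between the two transports at infinity. By (9),

$$S_{0,\infty}^{-1}(x)-(\nabla u)^{-1}(x)=V(x)+o(1/|x|),$$

and $V$ vanishes identically only when $\varphi$ is radial. We do not estimate the excess of transport cost. For recent stability estimates on the flow map, see [5].

Some assumption on the tails is necessary, since Conjecture 1 holds for anisotropic Gaussians [9] and for products of one-dimensional measures. Two cases are not covered here. One is $t=0$ and $p=2$ for a general smooth positive density satisfying (2), whose optimal map need not be the identity near infinity. The other is $c=0$, that is, compactly supported $\mu_0$.
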